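\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{The Limits of Testing a Truncated Mean Below, At and Beyond the Critical Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Han test a truncated mean by a Student statistic, which is asymptotically normal when the expected number $h_n$ of discarded observations tends to infinity. We study what an arbitrary test can achieve for i.i.d.\ continuous nonnegative observations whose tail is regularly varying with index $-\alpha$, $0<\alpha<2$. Levels are asymptotic and pointwise in the distribution. If $h_n\to\infty$, no test guarantees more local power than theirs. If $h_n$ stays away from $0$ and $\infty$, no procedure estimates the null distribution of their statistic consistently over the class. Nevertheless, we construct a randomized test that has asymptotically exact level whenever $\liminf h_n>0$ or $\alpha>1$, and that agrees asymptotically with theirs when $h_n\to\infty$. In the remaining range it is impossible to do the same with useful power: if $h_n\to0$ and $\alpha\le1$, no test guarantees power above its level at the scale of the part of the mean that lies beyond the data.
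\end{abstract}

\section{Introduction}

Losses, waiting times and file sizes are often modelled by distributions with infinite variance or infinite mean. The truncated mean $\E(XI(X\le b_n))$ remains finite for such data. It describes more of the distribution as $b_n$ grows, but fewer observations are then available near $b_n$.

For the untruncated mean with tail index $1<\alpha<2$, several methods are known. Romano and Wolf \cite{RW} showed that subsampling estimates the law of the Student statistic consistently. Peng \cite{Peng} replaced the largest observations by a Pareto extrapolation and obtained a normal limit under a second-order condition on the tail. M\"uller and Wang \cite{MW} and M\"uller \cite{M20} based inference on the limit law of a fixed number of extreme observations.

For the truncated mean, Tang and Han \cite{TH} identified a critical truncation. Let $h_n$ be the expected number of observations above $b_n$. Their Student statistic is asymptotically normal when $h_n\to\infty$, while for $h_n\to h\in(0,\infty)$ its limit depends on $h$. Related hard and soft truncation regimes appear in Chakrabarty and Samorodnitsky \cite{CS}. Li et al.\ \cite{Li} recently proved that a self-normalized sum of independent variables has a standard normal limit only if its largest summand is negligible, which is not the case at the critical truncation. Since the truncated observations are bounded, empirical Bernstein intervals \cite{MP} are valid at every truncation. They are conservative, and their length is of order $b_n(1+\sqrt{h_n})/n$.

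Lower bounds for inference on a mean go back to Bahadur and Savage \cite{BS}; see \cite{HMN} for recent finite-sample results on heavy tails. Hall and Welsh \cite{HW} and Drees \cite{Dr} gave minimax bounds for tail parameters. These results concern guarantees that are uniform over a class. The guarantee in \cite{TH} is only pointwise in the distribution, so it leaves more room for improvement.

This raises a question: is the critical truncation an obstacle for one statistic, or for every test? We answer it for i.i.d.\ continuous nonnegative observations with a regularly varying tail, under pointwise asymptotics. Below the critical truncation the test of \cite{TH} cannot be improved. At the critical truncation its null law cannot be estimated, by resampling or otherwise, and yet an asymptotically exact randomized test exists. Beyond the critical truncation that test remains exact for $\alpha>1$, whereas for $\alpha\le1$ every valid test fails.

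Section 2 describes the tests and the perturbations that we use. Section 3 gives the lower bounds, and Section 4 constructs the exact test. Section 5 treats an example and Section 6 concludes. All proofs are in the Appendix.

\section{Tests of the truncated mean}

For $0<\alpha<2$, let $\cR_\alpha$ be the set of continuous distribution functions $F$ with $F(0)=0$ whose tail $\bar F=1-F$ is regularly varying with index $-\alpha$. The slowly varying factor need not be monotone. By Karamata's theorem, these laws satisfy conditions (I) and (II) or (II)$'$ of \cite{TH}.

Let $X_1,\dots,X_n$ be i.i.d.\ with law $F\in\cR_\alpha$, and let $b_n\to\infty$ be deterministic. Put
\begin{gather*}
\mu_n(F)=\int_0^{b_n}x\,dF,\qquad h_n=n\bar F(b_n),\qquad c_n=\inf\{x:\bar F(x)\le1/n\},\\
\sigma^2=\frac{\alpha}{2-\alpha},\qquad s_n=\frac{\sigma b_n\sqrt{h_n}}{n}.
\end{gather*}
The \emph{critical region} consists of the sequences $\{b_n\}$ with $0<\liminf h_n\le\limsup h_n<\infty$. The hypothesis is $H_0:\mu_n=\mu_0$, and the statistic of \cite{TH} is
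\[
T_n(\mu_0)=\frac{n[\hat\mu(b_n)-\mu_0]}{\hat B(b_n)},
\]
where $\hat\mu(b_n)$ is the average of the variables $X_iI(X_i\le b_n)$ and $\hat B^2(b_n)$ is the sum of their squared deviations from it. If $h_n\to\infty$, then
\begin{equation}\label{clt}
\frac{\hat\mu(b_n)-\mu_n(F)}{s_n}\Rightarrow N(0,1),\qquad \frac{\hat B(b_n)}{ns_n}\to1\ \text{ in probability}.
\end{equation}
Write $z_p=\Phi^{-1}(1-p)$. By (\ref{clt}), the test that rejects when $|T_n(\mu_0)|>z_{\beta/2}$ has limiting power
\[
\Pi(t)=\Phi(t-z_{\beta/2})+\Phi(-t-z_{\beta/2})
\]
at $\mu_0=\mu_n(F)\pm ts_n$.

A general \emph{test} is a sequence of rejection probabilities $\phi_n(\mu_0)=\phi_n(X_1,\dots,X_n;\mu_0)\in[0,1]$. It has \emph{level $\beta\in(0,1)$ at $G$} if
\[
\limsup_{n\to\infty}\E_G\,\phi_n(\mu_n(G))\le\beta.
\]
No uniformity in $G$ is required.

For the lower bounds we fix $F\in\cR_\alpha$, and $h_n,c_n,s_n$ always refer to $F$. Tests may depend on $\alpha$, $F$ and $\{b_n\}$. We use two classes of laws.
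\begin{itemize}
\item $\cS(F)$ consists of the laws $G$ having a density with respect to $F$ that is bounded, bounded away from zero, and equal to $1$ outside a bounded set. These laws eventually have the same tail as $F$.
\item $\cC(F)$ consists of the laws $G\in\cR_\alpha$ for which $\bar G/\bar F$ is bounded away from $0$ and $\infty$. These laws are all in the same truncation regime as $F$.
\end{itemize}

Choose $x_0$ with $F(x_0)>0$. As $F$ is continuous, there is a bounded function $q$, vanishing outside $[0,x_0]$, with $\int q\,dF=1$ and $\int xq\,dF=0$. After changing finitely many terms we may assume that $b_n\ge x_0$. For bounded $g$ define $G[g]$ by
\begin{equation}\label{pert}
dG[g]=dG+\Big(g-q\int g\,dF\Big)dF,\quad\text{so that}\quad \mu_n(G[g])=\mu_n(G)+\int_0^{b_n}xg\,dF.
\end{equation}
Call a measurable $g$ an \emph{$\eps$-bump} if it vanishes outside a bounded subset of $[1/\eps,\infty)$ and $|g(y)-g(x)|\le\eps$ whenever $x\le y\le2x$. Let $\|\cdot\|$ denote the total variation distance.

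The next lemma combines perturbations for different sample sizes into one fixed law.

\medskip
\textbf{Lemma 1.} \textit{Let $C>1$. Suppose that for each $G\in\cS(F)$ and $0<\eps<1$ we have selected an integer $n\ge1/\eps$ and an $\eps$-bump $g$ with $1/C\le1+g\le C$. Then there are $H\in\cC(F)$, numbers $\eps_j\to0$ and laws $G_0=F,G_1,\ldots\in\cS(F)$ such that, if $(n_j,g_j)$ is the selection for $(G_{j-1},\eps_j)$,
\[
G_j=G_{j-1}[g_j],\qquad \mu_{n_j}(H)=\mu_{n_j}(G_j),\qquad n_j\|H-G_j\|\to0.
\]
If every selection also satisfies $|g|\le\eps$, then $\bar H\sim\bar F$.}

\medskip
\textbf{Remark 1.} Combining perturbations at widely separated scales is a familiar device; see Devroye \cite{Dev}. M\"uller \cite{M11} derived power bounds from pointwise validity over a rich class of models in a related spirit. Here the combined law must remain regularly varying, and it must preserve each of the selected truncated means exactly.

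\section{Lower bounds for arbitrary tests}

\subsection{Below the critical truncation}

Regular variation links the mass near $b_n$ to the more frequent observations further down. The first theorem shows that this link gives no additional power when $h_n\to\infty$.

\medskip
\textbf{Theorem 1.} \textit{Let $F\in\cR_\alpha$ and $h_n\to\infty$. Suppose that $\phi_n$ has level $\beta$ at every law in $\cS(F)$. For each $t>0$ there is $H\in\cR_\alpha$ with $\bar H\sim\bar F$ such that
\[
\liminf_{n\to\infty}\ \min_{\pm}\ \E_H\,\phi_n(\mu_n(H)\pm ts_n)\le\Pi(t).
\]
The test based on $T_n$ has limiting power $\Pi(t)$ at every $H\in\cR_\alpha$ with $\bar H\sim\bar F$.}

\subsection{At the critical truncation}

In the critical region, $s_n$ is of order $c_n/n$. No test is consistent at this scale.

\medskip
\textbf{Theorem 2.} \textit{Let $F\in\cR_\alpha$ and $\limsup h_n<\infty$. Suppose that $\phi_n$ has level $\beta$ at every law in $\cC(F)$. For each $t>0$ there is $G\in\cS(F)$ such that
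\[
\limsup_{n\to\infty}\E_G\,\phi_n\big(\mu_n(G)+tc_n/n\big)<1.
\]
Consequently no estimator of $\mu_n(G)$ has error $o_P(c_n/n)$ for every $G\in\cC(F)$.}

\medskip
A natural repair of $T_n$ would be to estimate its null distribution and use the estimated quantiles. This distribution cannot be estimated even at the single point $0$. Let
\[
p_n(G)=\Pb_G\big(\hat\mu(b_n)\le\mu_n(G)\big)=\Pb_G\big(T_n(\mu_n(G))\le0\big).
\]

\textbf{Theorem 3.} \textit{Let $F\in\cR_\alpha$ and let $\{b_n\}$ be in the critical region. There is no estimator $\hat p_n$, randomized or not, such that $\hat p_n-p_n(G)\to0$ in probability for every $G\in\cC(F)$. If $1\le\alpha<2$, this remains true when the estimator is also given the true value of $\mu_n(G)$.}

\medskip
\textbf{Remark 2.} Thus no bootstrap, subsampling or plug-in scheme computed from the data estimates the null law of $T_n$ consistently in the Kolmogorov distance throughout $\cC(F)$. For $\alpha\ge1$, imposing the null hypothesis on the scheme does not help. This contrasts with the consistency of subsampling for the untruncated mean \cite{RW}.

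\subsection{Beyond the critical truncation}

When $h_n\to0$, the contribution
\[
d_n=\int_{c_n}^{b_n}x\,dF
\]
to the truncated mean comes, for $\alpha\le1$, mainly from values that the sample does not reach.

\medskip
\textbf{Theorem 4.} \textit{Let $F\in\cR_\alpha$ with $0<\alpha\le1$, and let $h_n\to0$. Then $nd_n/c_n\to\infty$, and $d_n\sim\mu_n(F)$ if $\alpha<1$. If $\phi_n$ has level $\beta$ at every law in $\cC(F)$, then for each $t>-1$,
\[
\inf_{G\in\cS(F)}\ \limsup_{n\to\infty}\E_G\,\phi_n\big(\mu_n(G)+td_n\big)\le\beta.
\]}

\textbf{Remark 3.} For $\alpha<1$ the hypothesized value in Theorem 4 is asymptotic to $(1+t)\mu_n(G)$. An error by any fixed factor can therefore go undetected, however slowly $h_n$ tends to zero. Theorems 1, 2 and 4 have to range over a class of laws, because a test can be tailored to any single one.

\section{An asymptotically exact test at the critical truncation}

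Theorem 3 does not exclude an exact level. We construct a sequence of approximate tests, each of which corrects the error left by its predecessors, and we choose one of them at random.

Fix $0<\eps<1/2$. For the moment assume that $\eps\le\alpha\le2-\eps$; the proof of Theorem 5 removes this restriction. Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics. Let $\hat\alpha$ be Hill's estimator based on the $\lfloor\sqrt n\rfloor$ largest observations, projected onto $[\eps,2-\eps]$. It is consistent on $\cR_\alpha$ (Mason \cite{Mas}). Put
\[
\rho(\alpha,y)=\alpha\int_1^yx^{-\alpha}dx,\qquad 1\le y\le\infty.
\]
For a fixed integer $k$, define
\begin{gather*}
u=\min\{b_n,X_{(k)}\},\qquad M_n=\#\{i:X_i\ge u\},\qquad \hat\rho=\rho(\hat\alpha,b_n/u),\\
\hat\mu_{n,k}=\frac1n\Big(\sum_{i=1}^nX_iI(X_i<u)+ku\hat\rho\Big),\qquad
\hat B_{n,k}^2=u^2\Big(\frac{\hat\alpha M_n}{2-\hat\alpha}+k\hat\rho^2\Big),\\
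Z_{n,k}=\frac{n[\hat\mu_{n,k}-\mu_n(F)]}{\hat B_{n,k}},\qquad
\hat\vartheta_{n,k}=\Big(\hat\alpha,\ k\big(X_{(k)}/b_n\big)^{\hat\alpha}\Big).
\end{gather*}
If at least $k$ observations exceed $b_n$, then $\hat\mu_{n,k}=\hat\mu(b_n)$. Otherwise the interval from $X_{(k)}$ to $b_n$ is filled in by Pareto extrapolation, as in \cite{Peng}. We keep $k$ fixed as $n\to\infty$, as in \cite{MW,M20}.

The limits are indexed by $\vartheta=(\alpha,h)$ in the compact space $\Theta=[\eps,2-\eps]\times[0,\infty]$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Let $\xi$ be an independent L\'evy process with
\begin{equation}\label{xi}
\log\E e^{it\xi(s)}=s\alpha\int_0^1(e^{itx}-1-itx)x^{-1-\alpha}dx.
\end{equation}
Thus $\xi(h)$ is the limit variable $\xi$ of \cite{TH}. For $h<\infty$ put
\begin{gather}
\tau=\max\{h,\Gamma_k\},\qquad M=\#\{i:\Gamma_i\le\tau\},\qquad \rho=\rho\big(\alpha,(\tau/h)^{1/\alpha}\big),\nonumber\\
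Z_k(\vartheta)=\cos\omega\,\frac{\xi(\tau)}{\sigma\sqrt M}+\sin\omega\,\frac{k-\Gamma_k}{\sqrt k},\qquad \omega=\arctan(\rho/\sigma)\in[0,\pi/2].\label{Zk}
\end{gather}
Here $\tau/0=\infty$. For $h=\infty$ let $Z_k(\vartheta)$ be standard normal. Finally, put $\vartheta_k^*=(\alpha,kh/\Gamma_k)$.

\medskip
\textbf{Lemma 2.} \textit{Let $F\in\cR_\alpha$ with $\eps\le\alpha\le2-\eps$. Suppose that $h_n\to h\in[0,\infty]$ along a subsequence, and that $\alpha>1$ if $h=0$. Along this subsequence, for each fixed $k$,
\[
(Z_{n,k},\hat\vartheta_{n,k})\Rightarrow(Z_k(\vartheta),\vartheta_k^*).
\]
If $h<\infty$, this holds jointly with $\hat B_{n,k}/c_n\Rightarrow D_k:=\tau^{-1/\alpha}(M\sigma^2+k\rho^2)^{1/2}$.}

\medskip
\textbf{Lemma 3.} \textit{Let $z:\Theta\to\mathbb R$ be continuous, and put
\[
A_k^\pm[z](\vartheta)=\Pb\big(\pm Z_k(\vartheta)>z(\vartheta_k^*)\big).
\]
Then $\Pb(\pm Z_k(\vartheta)=z(\vartheta_k^*))=0$, and $A_k^\pm[z]$ is continuous on $\Theta$. It equals $\Phi(-z)$ at $h=\infty$, and it converges to $\Phi(-z)$ uniformly on $\Theta$ as $k\to\infty$.}

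\medskip
Fix an integer $k_0$, to be chosen in the proof of Theorem 5, and put $\theta=\min\{\beta,1-\beta\}/4$. Start with the constant functions $r_1^\pm=\beta/2$ on $\Theta$. Given continuous $r_j^\pm$, put $z_j^\pm=-\Phi^{-1}(r_j^\pm)$. By Lemma 3 we can choose $k_j\ge k_0$ such that, for both signs, $A_j^\pm:=A_{k_j}^\pm[z_j^\pm]$ satisfies
\[
\sup_\Theta|A_j^\pm-r_j^\pm|\le2^{-j}\theta.
\]
Then define the continuous functions
\begin{equation}\label{rec}
r_{j+1}^\pm=2r_j^\pm-A_j^\pm.
\end{equation}
By induction, $|r_j^\pm-\beta/2|\le\theta$. Hence $0<z_j^\pm\le z_{\beta/4}$, and the recursion never stops.

Let $J$ be independent of the data, with $\Pb(J=j)=2^{-j}$ for $j\ge1$. With $k=k_J$, define
\begin{equation}\label{int}
I_n^{\eps}=\Big[\hat\mu_{n,k}-z_J^+(\hat\vartheta_{n,k})\frac{\hat B_{n,k}}n,\ \ \hat\mu_{n,k}+z_J^-(\hat\vartheta_{n,k})\frac{\hat B_{n,k}}n\Big].
\end{equation}
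If $k_J>n$, take $I_n^\eps=[0,b_n]$. The test rejects the values $\mu_0$ outside the interval.

\medskip
\textbf{Theorem 5.} \textit{Given $0<\beta<1$ and $0<\eps<1/2$, there is a randomized interval $I_n=[L_n,U_n]$, depending only on the data, $b_n$, $\beta$ and $\eps$, such that the following hold for every $0<\alpha<2$, $F\in\cR_\alpha$ and $b_n\to\infty$. Write $\mu_n=\mu_n(F)$.}

\textit{(i) If $\liminf h_n>0$ or $\alpha>1$, then
\[
\Pb_F(\mu_n<L_n)\to\beta/2\quad\text{and}\quad\Pb_F(\mu_n>U_n)\to\beta/2.
\]}

\textit{(ii) If $h_n\to\infty$, the endpoints of $I_n$ are $\hat\mu(b_n)\pm(z_{\beta/2}+o_P(1))\hat B(b_n)/n$.}

\textit{(iii) If $\limsup h_n\le1/\eps$, and either $\liminf h_n\ge\eps$ or $\alpha\ge1+\eps$, then
\[
\liminf_{n\to\infty}\Pb_F\Big(I_n\subset\Big[\mu_n-\frac{\eps c_n}n,\ \mu_n+\frac{\eps c_n}n\Big]\Big)\ge1-\eps.
\]}

\textbf{Remark 4.} A geometric mixture that corrects successive approximation errors is the idea behind the Bernoulli factory of Keane and O'Brien \cite{KO}. We apply it to the size function of a test on the compactified space $\Theta$. There is no conflict with Theorem 3: for a given $J$ the limiting size may be wrong, and the errors cancel only on averaging over $J$.

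\medskip
\textbf{Remark 5.} Part (iii) shows that Theorem 2 is sharp in the critical region, and also for bounded $h_n$ when $\alpha>1$. At any fixed distance $tc_n/n$, an exact test can have power as close to $1$ as desired, but no valid test has limiting power $1$ throughout $\cS(F)$.

\section{An example}

Take the distribution used in the simulations of \cite{TH}, namely $\bar F(x)=x^{-1/2}$ for $x\ge1$. Here $c_n=n^2$, $h_n=n/\sqrt{b_n}$ and $\mu_n=\sqrt{b_n}-1$. Consider tests that must be valid on $\cC(F)$, and not only within the Pareto family.

For $b_n=n^2/\log(1+n)$ we have $h_n\to\infty$ and
\[
s_n/\mu_n\sim(3h_n)^{-1/2}\sim3^{-1/2}(\log n)^{-1/4}.
\]
By Theorem 1, neither this slow rate nor its constant can be improved.

For $b_n=n^2$ we have $h_n=1$ and $c_n/n\sim\mu_n$. Theorem 5 gives intervals of exact asymptotic level with any preassigned relative accuracy, attained with any preassigned probability below $1$. By Theorem 2, no estimator has vanishing relative error throughout $\cC(F)$.

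For $b_n=n^2\log n$ we have $h_n\to0$. By Theorem 4, no test guarantees power above its level against a hypothesized value that is asymptotically $1000$ times too large.

\section{Conclusion}

For i.i.d.\ continuous regularly varying observations, the test of Tang and Han has the best guaranteed local power when $h_n\to\infty$. Their condition is not needed for an exact asymptotic level. A randomized test extends theirs to the whole critical region, and to every truncation when $\alpha>1$, although the null law of their statistic cannot be estimated in the critical region. For $\alpha\le1$ and $h_n\to0$, the truncated mean cannot be tested at the scale $d_n$.

The lower bounds also apply to any larger model, such as that of independent observations with different laws. Theorem 5 is proved only in the i.i.d.\ case. Its integers $k_j$ are obtained by compactness, and we make no claim about its finite-sample performance.

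\newpage
\noindent\textbf{APPENDIX: Proofs of the Lemmas and Theorems}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\bigskip
\textbf{Preliminaries.} Let $F\in\cR_\alpha$ and $u\to\infty$. The uniform convergence theorem and Karamata's theorem \cite[Sections 1.5--1.6]{BGT} give
\begin{gather}
\frac{x^2F(u\,dx)}{\bar F(u)}\to\alpha x^{1-\alpha}dx\quad\text{weakly on }[0,1],\label{K1}\\
\frac1{u\bar F(u)}\int_u^{yu}x\,dF\to\rho(\alpha,y).\label{K2}
\end{gather}
The convergence in (\ref{K2}) is uniform for bounded $y\ge1$, and uniform on $[1,\infty]$ if $\alpha>1$. For each fixed $A$ we have $\int_0^ux\,dF\le A+(\bar F(A)\int_0^ux^2dF)^{1/2}$. Since $u^2\bar F(u)\to\infty$, it follows that
\begin{equation}\label{K3}
\Big(\int_0^ux\,dF\Big)^2=o(u^2\bar F(u)).
\end{equation}

These facts give (\ref{clt}). The sum of the truncated variables has variance asymptotic to $(ns_n)^2$, and its terms are bounded by $b_n=o(ns_n)$, so Lindeberg's theorem applies. The sum of their squares, divided by $(ns_n)^2$, has mean tending to $1$ and variance $O(1/h_n)$. Finally, $n\hat\mu^2(b_n)=o_P((ns_n)^2)$ by (\ref{K3}).

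We also use the following standard limit. Let $Y_{n1},\dots,Y_{nn'}$ be i.i.d.\ in $[0,1]$, with $n'\to\infty$ and $n'(\E Y_{n1})^2\to0$. Suppose that $n'x^2\Pb(Y_{n1}\in dx)\to x^2\nu(dx)$ weakly, where $\nu$ is a measure on $(0,1]$. Then
\begin{equation}\label{ID}
\E\exp\Big\{it\sum_l(Y_{nl}-\E Y_{nl})\Big\}\to\exp\int_0^1(e^{itx}-1-itx)\,\nu(dx).
\end{equation}
Indeed, replacing $n'\log\E e^{itY_{n1}}$ by $n'(\E e^{itY_{n1}}-1)$ causes an error $O(t^2n'(\E Y_{n1})^2)$. The limit law has no atoms if $\nu$ has infinite mass \cite[Theorem 27.4]{Sato}.

\bigskip
\textbf{Proof of Lemma 1.} Put $G_0=F$ and $n_0=1$. At step $j$, choose $\eps_j$ so small that $1/\eps_j$ exceeds $j$, $x_0$, $n_{j-1}$, all $b_{n_i}$ with $i<j$, and twice the supremum of the support of each earlier bump. Require also that
\[
C(1+\sup|q|)\,\bar F(1/\eps_j)\le2^{-j-1}/n_{j-1}.
\]
Let $(n_j,g_j)$ be the selection for $(G_{j-1},\eps_j)$. Put $G_j=G_{j-1}[g_j]$ and $\gamma_j=\int g_j\,dF$, and define
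\[
w=1+\sum_jg_j-q\sum_j\gamma_j.
\]
On $[0,x_0]$ we have $|w-1|\le1/2$. On $(x_0,\infty)$ we have $1/C\le w\le C$, because the supports are disjoint. The same bounds hold for the partial sums, so $G_j\in\cS(F)$. Since $\int w\,dF=1$, the formula $dH=w\,dF$ defines a continuous law, and
\[
n_j\|H-G_j\|\le n_j\sum_{i>j}\frac{2^{-i-1}}{n_{i-1}}\le2^{-j-1}.
\]
The bumps after the $j$th vanish on $[0,b_{n_j}]$, so (\ref{pert}) gives $\mu_{n_j}(H)=\mu_{n_j}(G_j)$.

Each interval $[x,2x]$ meets the support of at most one bump. Hence $w(yx)/w(x)\to1$ as $x\to\infty$, uniformly for $y\in[1,2]$, and therefore uniformly for $y\in[1,T]$ for any $T$. The part of $\int_x^\infty w\,dF$ beyond $Tx$ is at most $C(T^{-\alpha}+o(1))\bar F(x)$. Letting $T\to\infty$ gives $\bar H(x)\sim w(x)\bar F(x)$. Thus $H\in\cC(F)$. If $|g_j|\le\eps_j$ for all $j$, then $w(x)\to1$. \hfill$\square$

\bigskip
In the next four proofs we fix $G\in\cS(F)$ and $\eps$, and construct bumps $g_n$ whose supports move to infinity. Put $\gamma_n=\int g_n\,dF$. For large $n$, the law $G[g_n]$ belongs to $\cS(F)$ and has density $1+v_n$ with respect to $G$, where
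\begin{equation}\label{vn}
v_n=g_n-\gamma_n\frac{q}{dG/dF},\qquad\int v_n\,dG=0,\qquad\int v_n^2\,dG=\int g_n^2\,dF+O(\gamma_n^2).
\end{equation}

\bigskip
\textbf{Proof of Theorem 1.} For $0<\kappa<1$ let $\sigma_\kappa^2=\alpha\int_\kappa^1x^{1-\alpha}dx$ and $t_\kappa=t\sigma/\sigma_\kappa$. Choose $\kappa$ with $\Pi(t_\kappa)<\Pi(t)+\eps$. Put
\[
g_n(x)=a_n\frac{x}{b_n}I(\kappa b_n<x\le b_n),
\]
where $a_n$ is determined by $\int xg_n\,dF=ts_n$. By (\ref{K1}),
\[
a_n\sim\frac{t\sigma}{\sigma_\kappa^2\sqrt{h_n}}\to0,\qquad n\int g_n^2\,dF\to t_\kappa^2,\qquad n\gamma_n^2=O(\bar F(b_n))\to0.
\]
Hence $\sup|v_n|\to0$. Under $G$, the sum $\sum_iv_n(X_i)$ converges in distribution to $t_\kappa Z$, with $Z$ standard normal, and $\sum_iv_n^2(X_i)\to t_\kappa^2$ in probability. The average of the likelihood ratios of $G[g_n]$ and $G[-g_n]$ therefore satisfies
\[
R_n=\frac12\sum_\pm\prod_{i=1}^n(1\pm v_n(X_i))\Rightarrow R=e^{-t_\kappa^2/2}\cosh(t_\kappa Z).
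\]
Let $\lambda=e^{-t_\kappa^2/2}\cosh(t_\kappa z_{\beta/2})$ and $\phi=\phi_n(\mu_n(G))$. Then
\[
\E_G(\phi R_n)\le\lambda\E_G\phi+\E_G(R_n-\lambda)_+=\lambda\E_G\phi+1-\E_G\min\{R_n,\lambda\}.
\]
The upper limit of the right side is at most
\[
\lambda\beta+\E(R-\lambda)_+=\E\big(R\,I(|Z|>z_{\beta/2})\big)=\Pi(t_\kappa).
\]
So for large $n$ one of the two bumps $g=\pm g_n$ satisfies $\E_{G[g]}\phi\le\Pi(t)+\eps$. By (\ref{pert}), $\mu_n(G)=\mu_n(G[g])\mp ts_n$.

Select such a pair $(n,g)$ with $n\ge1/\eps$ so large that $g$ is an $\eps$-bump and $|g|\le\min\{\eps,1/2\}$. Lemma 1 gives $H$ with $\bar H\sim\bar F$ and
\[
\min_\pm\E_H\,\phi_{n_j}(\mu_{n_j}(H)\pm ts_{n_j})\le\Pi(t)+\eps_j+n_j\|H-G_j\|\to\Pi(t).
\]
The last assertion of the theorem is (\ref{clt}) applied to $H$. \hfill$\square$

\bigskip
\textbf{Proof of Theorem 2.} Suppose that the upper limit equals $1$ for every $G\in\cS(F)$. Let $u_n=\min\{b_n,c_n\}$. Since $h_n$ is bounded, $u_n$ is of the order of $c_n$, and $n\bar F(u_n)$ is bounded away from $0$ and $\infty$. For $\ell\ge2$ put
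\[
\Lambda_\ell(x)=\big(1-|\log_2x|/\ell\big)_+,\qquad g_n(x)=a_n\Lambda_\ell(x/u_n),
\]
where $a_n$ is determined by $\int_0^{b_n}xg_n\,dF=tc_n/n$. Because $\Lambda_\ell\ge1/2$ on $[1/2,1]$,
\[
\int_0^{b_n}x\Lambda_\ell(x/u_n)\,dF\ge\frac{u_n}4\big(\bar F(u_n/2)-\bar F(u_n)\big).
\]
Thus $0<a_n\le C_0$ for large $n$, where $C_0$ does not depend on $G$ or $\ell$. Fix $\ell\ge\max\{2,C_0/\eps\}$. Then $g_n$ is an $\eps$-bump for large $n$.

The support of $g_n$ has $F$-measure $O(1/n)$, so (\ref{vn}) gives $n\int v_n^2\,dG=O(1)$. By the Cauchy--Schwarz inequality, every statistic $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{cont}
\E_{G[g_n]}f\le\Big(1+\int v_n^2\,dG\Big)^{n/2}(\E_Gf)^{1/2}=O(1)\,(\E_Gf)^{1/2}.
\end{equation}
Apply this to $f=1-\phi_n(\mu_n(G)+tc_n/n)$, and note that $\mu_n(G)+tc_n/n=\mu_n(G[g_n])$. There are then arbitrarily large $n$ with
\[
\E_{G[g_n]}\phi_n(\mu_n(G[g_n]))\ge1-\eps.
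\]
Lemma 1, with $C=1+C_0$, gives $H\in\cC(F)$ with $\E_H\phi_{n_j}(\mu_{n_j}(H))\to1$. This contradicts the level.

If an estimator $\tilde\mu_n$ had error $o_P(c_n/n)$ throughout $\cC(F)$, the test that rejects when $|\tilde\mu_n-\mu_0|>c_n/(2n)$ would contradict the first assertion with $t=1$. \hfill$\square$

\bigskip
\textbf{Proof of Theorem 3.} Let $p(s)=\Pb(\xi(s)\le0)$, with $\xi$ as in (\ref{xi}). We first check that $p$ is not constant. The central limit theorem gives $p(s)\to1/2$ as $s\to\infty$. The variable $s^{-1/\alpha}\xi(s)$ has log-characteristic function
\[
\alpha\int_0^{s^{-1/\alpha}}(e^{itx}-1-itx)x^{-1-\alpha}dx.
\]
Let $s\to0$. If $\alpha>1$, this variable converges to a centered stable law with no negative jumps, which gives mass $1/\alpha$ to $(-\infty,0]$ \cite[Section VIII.1]{Ber}. If $\alpha\le1$, it converges in distribution after the addition of $\rho(\alpha,s^{-1/\alpha})$, which tends to infinity. In both cases $p(s)\to\min\{1,1/\alpha\}>1/2$.

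Now restrict $n$ to a subsequence along which $h_n\to h\in(0,\infty)$. Choose $a>-1$ with
\[
4\delta:=|p((1+a)h)-p(h)|>0.
\]
Suppose that $\hat p_n$ is consistent on $\cC(F)$.

If $\alpha<1$, take $g_n(x)=a\Lambda_\ell(x/b_n)$. If $\alpha\ge1$, take
\[
g_n(x)=a\Lambda_\ell(x/b_n)-a_n'I(\kappa^2b_n<x\le\kappa b_n),\qquad0<\kappa<2^{-\ell},
\]
where $a_n'$ is determined by $\int_0^{b_n}xg_n\,dF=0$. By (\ref{K1}),
\[
a_n'\to a'=a\int_0^1\Lambda_\ell(x)x^{-\alpha}dx\Big/\int_{\kappa^2}^\kappa x^{-\alpha}dx.
\]
For $\alpha\ge1$ the denominator tends to infinity as $\kappa\to0$, so we can choose $\kappa$ with $|a'|<1/\ell$. In this case $\mu_n(G[g_n])=\mu_n(G)$, so an estimator that is given the true truncated mean is the same statistic under both laws.

In either case, $g_n$ is an $\eps$-bump if $\ell\ge\max\{2,(|a|+1)/\eps\}$ and $n$ is large. Also $1+g_n$ lies between positive constants depending only on $a$.

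Let $g^*(x)=\lim_ng_n(b_nx)$. Apply (\ref{K1}), (\ref{K3}) and (\ref{ID}) to the variables $X_iI(X_i\le b_n)/b_n$. Under $G$ this gives $p_n(G)\to p(h)$. Under $G[g_n]$, their centered sum converges to the law in (\ref{ID}) with
\[
\nu(dx)=h(1+g^*(x))\,\alpha x^{-1-\alpha}dx.
\]
As $\ell\to\infty$, we have $g^*\to a$ boundedly and pointwise on $(0,1]$, so this law converges to that of $\xi((1+a)h)$. None of these laws has atoms. We may therefore fix $\ell$ so large that
\[
\big|\lim_np_n(G[g_n])-p((1+a)h)\big|<\delta.
\]

By assumption, $\hat p_n\to p(h)$ in probability under $G$. The support of $g_n$ has $F$-measure $O(1/n)$, so (\ref{cont}) holds, and $\hat p_n\to p(h)$ in probability under $G[g_n]$ as well. For large $n$, therefore,
\[
\Pb_{G[g_n]}\big(|\hat p_n-p_n(G[g_n])|>2\delta\big)\ge1-\eps.
\]
Apply Lemma 1. As $\mu_{n_j}(H)=\mu_{n_j}(G_j)$, we have $|p_{n_j}(H)-p_{n_j}(G_j)|\le n_j\|H-G_j\|\to0$. It follows that $\Pb_H(|\hat p_{n_j}-p_{n_j}(H)|>\delta)\to1$, a contradiction. \hfill$\square$

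\bigskip
\textbf{Proof of Theorem 4.} Since $h_n\to0$, we have $b_n/c_n\to\infty$. By (\ref{K2}), $\liminf nd_n/c_n\ge\rho(\alpha,T)$ for every $T$, and $\rho(\alpha,\infty)=\infty$. Hence $nd_n/c_n\to\infty$. If $\alpha<1$, Karamata's theorem gives $\int_0^{c_n}x\,dF=O(c_n/n)$, so $d_n\sim\mu_n(F)$.

Let $\pi$ be the infimum in the theorem. Fix $\ell\ge(|t|+1)/\eps$ and $T>2^\ell$. For large $n$ define
\[
\Lambda_n^*(x)=\begin{cases}\Lambda_\ell(x/(Tc_n)),&x<Tc_n,\\ 1,&Tc_n\le x\le b_n,\\ \Lambda_\ell(x/b_n),&x>b_n.\end{cases}
\]
By (\ref{K2}), $\int_0^{b_n}x\Lambda_n^*\,dF=d_n-O(c_n/n)\sim d_n$. Put $g_n=a_n\Lambda_n^*$, where $a_n$ is determined by $\int_0^{b_n}xg_n\,dF=td_n$. Then $a_n\to t>-1$. So for large $n$, $g_n$ is an $\eps$-bump and $1+g_n$ lies between positive constants depending only on $t$. Moreover,
\[
n\|G[g_n]-G\|\le(1+\sup|q|)\,|a_n|\,n\bar F(2^{-\ell}Tc_n)\to(1+\sup|q|)\,|t|\,(2^\ell/T)^\alpha.
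\]
Choose $T$ so that this limit is less than $\eps$. Since $\mu_n(G[g_n])=\mu_n(G)+td_n$, there are arbitrarily large $n$ with
\[
\E_{G[g_n]}\phi_n(\mu_n(G[g_n]))\ge\E_G\phi_n(\mu_n(G)+td_n)-\eps\ge\pi-2\eps.
\]
Lemma 1 gives $H\in\cC(F)$ with $\limsup\E_H\phi_n(\mu_n(H))\ge\pi$. Hence $\pi\le\beta$. \hfill$\square$

\bigskip
\textbf{Proof of Lemma 2.} First let $h=\infty$. The number of observations above $b_n$, divided by $h_n$, tends to $1$ in probability. With probability tending to $1$ we therefore have $u=b_n$, $\hat\rho=0$ and $\hat\mu_{n,k}=\hat\mu(b_n)$. Also $\hat B_{n,k}/(ns_n)\to1$ and $X_{(k)}/b_n\to\infty$ in probability. The claim follows from (\ref{clt}).

Now let $h<\infty$. The variables $\bar F(X_{(i)})$ are uniform order statistics. Hence, with $\tau_n=n\bar F(u)$,
\[
\big(n\bar F(X_{(k)}),\ \tau_n,\ M_n\big)\Rightarrow(\Gamma_k,\tau,M).
\]
By regular variation and the consistency of $\hat\alpha$, we have jointly with this
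\[
u/c_n\Rightarrow\tau^{-1/\alpha},\qquad b_n/u\Rightarrow(\tau/h)^{1/\alpha},\qquad\hat\vartheta_{n,k}\Rightarrow\vartheta_k^*,\qquad\hat\rho\Rightarrow\rho.
\]
Here $\rho<\infty$ almost surely, because $h>0$ or $\alpha>1$. This proves the assertion about $\hat B_{n,k}/c_n$.

Condition on the observations that are at least $u$. The other $n-M_n$ observations are then i.i.d.\ with law $F$ conditioned on $[0,u)$. The conditional mean of their sum differs from $n\int_0^ux\,dF$ by
\[
\frac{\tau_n-M_n}{F(u)}\int_0^ux\,dF=o_P(u).
\]
Applying (\ref{K1}), (\ref{K3}) and (\ref{ID}) conditionally, we obtain
\[
\xi_n:=\frac1u\Big(\sum_iX_iI(X_i<u)-n\int_0^ux\,dF\Big)\Rightarrow\xi(\tau),
\]
jointly with the preceding variables, where the process $\xi$ is independent of the $\Gamma_i$. By (\ref{K2}), $n\int_u^{b_n}x\,dF=u\tau_n(\hat\rho+o_P(1))$. Consequently,
\[
Z_{n,k}=\frac{\xi_n+(k-\tau_n)\hat\rho+o_P(1)}{\hat B_{n,k}/u}\Rightarrow\frac{\xi(\tau)+(k-\tau)\rho}{(M\sigma^2+k\rho^2)^{1/2}}.
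\]
Whenever $\rho>0$ we have $\tau=\Gamma_k$ and $M=k$. The limit is therefore (\ref{Zk}). \hfill$\square$

\bigskip
\textbf{Proof of Lemma 3.} The claims at $h=\infty$ concerning atoms and the value of $A_k^\pm[z]$ hold by definition. Let $h<\infty$. Given the $\Gamma_i$, the variable $\xi(\tau)$ has no atoms. This excludes an atom of $\pm Z_k(\vartheta)-z(\vartheta_k^*)$ unless $\cos\omega=0$. That exception occurs only for $h=0$ and $\alpha\le1$. Then $\vartheta_k^*$ is constant and $Z_k(\vartheta)=(k-\Gamma_k)/\sqrt k$, which has no atoms either.

The function $\rho(\alpha,y)$ is continuous from $[\eps,2-\eps]\times[1,\infty]$ into $[0,\infty]$. At $y=\infty$ this follows from dominated convergence if $\alpha>1$, and from Fatou's lemma if $\alpha\le1$. Hence $\omega$ is a continuous function of $(\alpha,\tau/h)$, including at $\tau/h=\infty$.

Fix $k$ and let $\vartheta_i\to\vartheta=(\alpha,h)$ with $h<\infty$. The corresponding $\tau$, $M$, $\omega$ and $\vartheta_k^*$ converge almost surely. By (\ref{xi}), so do the conditional characteristic functions of $Z_k$ given the Poisson process. Thus the law of $(Z_k,\vartheta_k^*)$ is continuous at $\vartheta$.

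The remaining cases use the following consequence of (\ref{xi}), which is uniform in $\alpha$:
\[
\log\E\exp\Big\{\frac{it\xi(s)}{\sigma\sqrt s}\Big\}=-\frac{t^2}2+O\Big(\frac{|t|^3}{\sigma\sqrt s}\Big).
\]
If $\tau\to\infty$, then $M/\tau\to1$ by the strong law. So $\xi(\tau)/(\sigma\sqrt M)$ is asymptotically standard normal, conditionally on the Poisson process. For fixed $k$ and finite $h_i\to\infty$, eventually $\omega=0$. This proves continuity of the law at $h=\infty$. Together with the absence of atoms, it follows that $A_k^\pm[z]$ is continuous on $\Theta$.

Finally, let $k\to\infty$ and $(\alpha_k,h_k)\to\vartheta$. We may assume that $h_k<\infty$ and, on passing to a subsequence, that $k/h_k$ converges in $[0,\infty]$. Since $\Gamma_k/k\to1$, the angle $\omega$ converges to a constant and $\vartheta_k^*\to\vartheta$. The two ratios in (\ref{Zk}) converge jointly to independent standard normal variables. Therefore
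\begin{equation}\label{unif}
Z_k(\alpha_k,h_k)\Rightarrow N(0,1),
\end{equation}
and $A_k^\pm[z](\alpha_k,h_k)\to\Phi(-z(\vartheta))$. Compactness of $\Theta$ gives the uniform convergence. \hfill$\square$

\bigskip
\textbf{Proof of Theorem 5.} We first prove the three assertions for the interval $I_n^\eps$ in (\ref{int}), when $\eps\le\alpha\le2-\eps$. It suffices to work along subsequences on which $h_n\to h\in[0,\infty]$. Put $\vartheta=(\alpha,h)$.

(i) The hypothesis ensures that $\alpha>1$ if $h=0$. By Lemmas 2 and 3, conditionally on $J=j$, the two error probabilities converge to $A_j^+(\vartheta)$ and $A_j^-(\vartheta)$. By dominated convergence and (\ref{rec}), the unconditional error probabilities converge to
\[
\sum_{j\ge1}2^{-j}A_j^\pm(\vartheta)=\sum_{j\ge1}\big(2^{1-j}r_j^\pm(\vartheta)-2^{-j}r_{j+1}^\pm(\vartheta)\big)=r_1^\pm(\vartheta)=\frac\beta2.
\]

(ii) At $h=\infty$, Lemma 3 gives $A_j^\pm=r_j^\pm$. By induction, $z_j^\pm(\alpha,\infty)=z_{\beta/2}$ for every $j$. The claim now follows from the case $h=\infty$ in the proof of Lemma 2 and from (\ref{clt}).

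(iii) Here $\vartheta$ lies in the compact set
\[
\Theta_0=\{(\alpha,h)\in\Theta:\ h\le1/\eps,\ \text{and either }h\ge\eps\text{ or }\alpha\ge1+\eps\}.
\]
Given $J=j$ and $k=k_j\le n$, both endpoints are within $\hat B_{n,k}(|Z_{n,k}|+z_{\beta/4})/n$ of $\mu_n$. By Lemma 2, it is enough to choose $k_0$ so that
\begin{equation}\label{k0}
\sup_{\vartheta\in\Theta_0}\Pb\big(D_k(|Z_k(\vartheta)|+z_{\beta/4})\ge\eps\big)\le\eps\qquad\text{for all }k\ge k_0.
\end{equation}
On the event $\Gamma_k>1/\eps$ we have $\tau=\Gamma_k$ and $M=k$. A change of variable in $\rho$ then gives
\[
D_k\le\sqrt k\,\Big(\sigma\Gamma_k^{-1/\alpha}+\frac{\alpha}{\Gamma_k}\int_{\Gamma_k^{-1/\alpha}}^{h^{-1/\alpha}}x^{-\alpha}dx\Big).
\]
The part of the integral over $x>1$ is bounded on $\Theta_0$. The part over $x\le1$ is at most $\alpha^{-1}\max\{1,\Gamma_k^{1-1/\alpha}\}\log\Gamma_k$. Hence, for a constant $C_\eps$,
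\[
D_k\le C_\eps\sqrt k\,\big(\Gamma_k^{-1}+\Gamma_k^{-1/(2-\eps)}\big)(1+\log\Gamma_k).
\]
The right side does not depend on $\vartheta$, and it tends to zero almost surely. By (\ref{unif}), the variables $Z_k(\vartheta)$ are asymptotically tight as $k\to\infty$, uniformly on $\Theta$. So (\ref{k0}) holds for large $k_0$.

It remains to remove the restriction on $\alpha$. Let $d=\min\{\alpha,2-\alpha\}$, and let $\hat d$ be the same function of the unprojected Hill estimator. Let $W$ be uniform on $(1,2)$ and independent of the data and of $J$. Put $Q_n=\lceil W/\hat d\,\rceil$ if $\hat d>0$, and $Q_n=1$ otherwise. Define
\[
I_n=I_n^{\eps/Q_n}.
\]
Since $W/d$ is almost surely not an integer, $\Pb(Q_n=Q)\to1$, where $Q=\lceil W/d\rceil$. The variable $Q$ takes finitely many values, is independent of the data and of $J$, and satisfies $\eps/Q\le d$. For each of its values, (i)--(iii) have been proved with $\eps/Q$ in place of $\eps$, and they imply the same statements with $\eps$. Averaging over $Q$ completes the proof. \hfill$\square$

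\end{document}
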